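\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\ve{\varepsilon}
\def\mR{\mathbb R}
\def\mF{\mathcal F}
\def\one{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\qf}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of Asymptotic Normality for\\[4pt]
Matrix Network Autoregression with Missing Entries}\\
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

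\begin{abstract}
We give a short proof of the main theorem of \citet{ZWLM}, a central limit
theorem for the network effects in a matrix autoregression with missing entries.
Their objective function is a single quadratic form with a corrected diagonal.
One moment inequality for such forms controls the score, the Hessian and the
effect of time centering, and a martingale central limit theorem completes the
argument. Eight moments of the noise suffice, and only one of the six terms in
the original rate condition is used. We also show that the original hypotheses
force the mixing index $K$ of the networks to diverge, so we allow it to grow at
any rate. With an exact bias term, the same proof covers sparse networks observed
over far fewer periods than there are nodes.

\medskip
\noindent{\bf KEY WORDS:} Asymptotic normality; Inverse probability weighting;
Network autoregression; Quadratic forms.
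\end{abstract}

\section{Introduction}

Many panels come as a sequence of matrices whose rows and columns are both linked
by networks. Ratings given by socially connected users to neighboring districts
are one example. Most entries of such matrices are usually unobserved, so
inference on the network effects must handle serial dependence, network
dependence and missingness together.

For complete data, \citet{Zhu17} introduce the network vector autoregression,
\citet{Chen21} study a bilinear matrix autoregression, and \citet{Ren22} consider
row and column networks with latent groups. For vector autoregressions with
missing entries, \citet{JW18} and \citet{RTW26} derive error bounds for least
squares with a diagonal correction of the kind used by \citet{LW12}.
\citet{ZWLM}, henceforth ZWLM, combine two networks, node-specific coefficients
and covariate-dependent missingness. Their Theorem 1, on which their later
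results rest, gives the asymptotic normality of the estimated network effects.
It is stated with sub-Gaussian noise, vanishing third moments and a rate
condition with six terms. Its proof and the explicit covariance matrices are
placed in a supplementary file. That file was not available to us, and we know of
no other proof.

This article proves the theorem from three observations. First, the corrected
objective function is one quadratic form in the stacked data, and in moment
bounds for this form the missingness acts like additive white noise. A single
inequality therefore covers every term, and no covariance matrix has to be
computed. Second, each coefficient acts on one row or one column of the matrix,
and two such lines share at most one cell. This lets us invert the random Hessian
with second moments only, without tail or union bounds. Third, the score becomes
a martingale once one of its terms is shifted by one period. These steps give a
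limit theorem centered at the exact bias. A counting argument then shows that,
under the hypotheses of ZWLM, their centering is equivalent to it.

The tools are classical. Our moment inequality is a variant of that of
\citet{Whittle60}; see \citet{Zhou19} for tail bounds under Bernoulli masks.
Stacking a partially observed autoregression into a quadratic form in its
innovations is done by \citet{JW18}. Martingale limit theory for quadratic forms
is standard in spatial econometrics \citep{KP01,Yu08}. The shift is the device of
\citet{Gordin69}, and our coupling is of the type used by \citet{Wu05}. The only
results quoted without proof are Burkholder's inequality and McLeish's central
limit theorem.

Section \ref{sec:model} sets up the model, and Section \ref{sec:est} rewrites the
estimator. Section \ref{sec:theory} states the results, and Section
\ref{sec:end} closes with a brief discussion. The Appendix contains all proofs.

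\section{Model and Notations}\label{sec:model}

Let $Y_t\in\mR^{N_1\times N_2}$, where $N_1\asymp N_2$, and put $m=N_1+N_2$ and
$n=N_1N_2$. Let $W_1$ be a row-normalized and $W_2$ a column-normalized adjacency
matrix, both with zero diagonal. Thus $P_1=W_1$ and $P_2=W_2^\top$ are stochastic
matrices. The responses are the stationary solution of
\begin{equation}\label{model}
Y_t=\Lambda W_1Y_{t-1}+Y_{t-1}W_2\Gamma+X\beta+B+\mathcal E_t ,
\end{equation}
with $\Lambda=\diag(\lambda)$, $\Gamma=\diag(\gamma)$, fixed covariates
$X\in\mR^{N_1\times p}$ and noise $\mathcal E_t=(\ve_{ijt})$. The parameter of
interest is $\theta=(\lambda^\top,\gamma^\top)^\top\in\mR^m$, with true value
$\theta_0$. For $0\le t\le T$, the entry $Y_{ijt}$ is observed when $R_{ijt}=1$.
The $R_{ijt}$ are independent Bernoulli variables, independent of the noise, with
means $p_i=\{1+\exp(-X_i^\top\alpha)\}^{-1}$.

To vectorize (\ref{model}), define
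\[
D_i=I_{N_2}\otimes e_ie_i^\top P_1,\qquad
D_{N_1+j}=e_je_j^\top P_2\otimes I_{N_1},\qquad
G(\theta)=\sum_{a=1}^m\theta_aD_a,\qquad G=G(\theta_0).
\]
Then $y_t=Gy_{t-1}+\xi+\ve_t$, where $y_t=\vect(Y_t)$, $\xi=\vect(X\beta+B)$ and
$\ve_t=\vect(\mathcal E_t)$. We call the $i$th row of the $N_1\times N_2$ array
\emph{line} $i$, and its $j$th column \emph{line} $N_1+j$. The rows of $D_a$
indexed by the cells of line $a$ are probability vectors, and the other rows
vanish. A line has at most $m$ cells, each cell lies on two lines, and distinct
lines share at most one cell.

{\sc General Notations.} Limits are taken as $m,T\to\infty$, and $L=\log m$.
The constants $c,C>0$ do not depend on $m$ or $T$ and may change from line to
line. We write $e_i$ for a coordinate vector, $|M|_e$ for the entrywise absolute
value, and $\preccurlyeq$ for the entrywise order.

{\sc Notation of Norms.} The Euclidean and spectral norms are both $\|\cdot\|$,
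and $\|\cdot\|_F$ is the Frobenius norm. The $\ell_1$ and $\ell_\infty$ norms,
and the matrix norms they induce, are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For a
random variable $\zeta$, let $|\zeta|_q=(E|\zeta|^q)^{1/q}$.

\section{Model Estimation}\label{sec:est}

Let $Z_{ijt}=R_{ijt}Y_{ijt}/p_i$, $z_t=\vect(Z_t)$ and
$V_{ijt}=Z_{ijt}(Y_{ijt}-Z_{ijt})$. Put $\Delta_t(\theta)=z_t-G(\theta)z_{t-1}$,
and let $\bar\Delta(\theta)$ be its average over $1\le t\le T$. The profile
objective function of ZWLM is
\begin{align*}
\wt Q(\theta)={}&\sum_{t=1}^T\|\Delta_t(\theta)-\bar\Delta(\theta)\|^2\\
&+(1-T^{-1})\sum_{t=1}^T\sum_{i,j}\Big\{V_{ijt}
+\lambda_i^2\sum_kW_{1ik}^2V_{kj(t-1)}
+\gamma_j^2\sum_kW_{2kj}^2V_{ik(t-1)}\Big\},
\end{align*}
and $\wt\theta$ minimizes
$\wt Q_p(\theta)=\wt Q(\theta)+\nu_1\|\lambda\|^2+\nu_2\|\gamma\|^2$.

Stack $y_0,\dots,y_T$ into $y$ and $z_0,\dots,z_T$ into $z$, and let $x=z-Ez$.
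For a square matrix $M$ of matching size, define the \emph{corrected form}
\begin{equation}\label{form}
\qf M=x^\top Mx+\sum_kM_{kk}z_k(y_k-z_k).
\end{equation}
Let $E_0=(I_T,0)$ and $E_1=(0,I_T)$ be of size $T\times(T+1)$, and set
\[
J=I_T-T^{-1}\one\one^\top,\quad F_a=E_0\otimes D_a,\quad
F(\theta)=E_1\otimes I_n-E_0\otimes G(\theta),\quad F=F(\theta_0).
\]
A $T\times T$ matrix $U$, such as $J$, acts on stacked vectors as $U\otimes I$.
Then
\begin{equation}\label{oneform}
\wt Q(\theta)=\qf{F(\theta)^\top JF(\theta)}.
\end{equation}
Indeed, $JF(\theta)Ez=0$, so the first term of (\ref{form}) gives the sum of
squares. Since $W_1$ and $W_2$ have zero diagonals, so do $D_a$ and
$D_a^\top D_b$ for $a\ne b$. As $J_{tt}=1-T^{-1}$, the second term of
(\ref{form}) gives exactly the correction in $\wt Q$.

Let $g$ be the gradient of $\wt Q_p$ at $\theta_0$, and let $mT\wt\Sigma_2$ be
its Hessian. By (\ref{oneform}),
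\begin{equation}\label{deriv}
g_a=-2\qf{F_a^\top JF}+r_a,\qquad
\wt\Sigma_{2,ab}=\frac2{mT}\big\{\qf{F_a^\top JF_b}+\nu_{(a)}1(a=b)\big\},
\end{equation}
where $\nu_{(a)}$ is $\nu_1$ for $a\le N_1$ and $\nu_2$ otherwise, and
$r_a=2\nu_{(a)}\theta_{0a}$. We write
\[
\Sigma_1=(mT)^{-1}c_p^2\cov(g),\qquad \Sigma_2=E\wt\Sigma_2,
\]
with $c_p$ from Assumption \ref{a:miss} below.

\begin{remark}
ZWLM define the centered residual as $\Delta_t-\bar\Delta$, as we do, but omit
$Z_0$ when they write out the lagged mean. Corollary \ref{cor} covers that
convention as well.
\end{remark}

\section{Theoretical Properties}\label{sec:theory}

\subsection{Technical Conditions}

\begin{assumption}\label{a:dist}{\sc (Distribution)}
The $\ve_{ijt}$ are independent and identically distributed, with mean zero,
variance $\sigma^2>0$ and $E\ve_{ijt}^8\le C$.
\end{assumption}

\begin{assumption}\label{a:net}{\sc (Network Structure)}
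For $k=1,2$, the chain $P_k$ has a stationary distribution $\pi_k$ such that
{\rm(a)} $P_k^l\preccurlyeq C\one\pi_k^\top$ for all $l\ge K$, and
{\rm(b)} $\|P_k\|_1\le CL$. The integer $K\ge1$ may depend on $m$.
\end{assumption}

\begin{assumption}\label{a:miss}{\sc (Missing Rate)}
$\min_ip_i\ge c_p>0$, where $c_p$ may tend to zero.
\end{assumption}

\begin{assumption}\label{a:stat}{\sc (Stationarity)}
The true values $\kappa_1=\|\lambda\|_\infty$ and $\kappa_2=\|\gamma\|_\infty$
satisfy $\kappa_1+\kappa_2<\kappa$ for a constant $\kappa<1$.
\end{assumption}

\begin{assumption}\label{a:bdd}{\sc (Uniform Boundedness)}
$\|\xi\|_\infty\le C$.
\end{assumption}

\begin{assumption}\label{a:conv}{\sc (Local Convexity)}
$\lambda_{\min}(\Sigma_2)\ge\tau_1$ for a constant $\tau_1>0$.
\end{assumption}

These conditions follow from Assumptions 1--5 and 7 of ZWLM. For $k=2$, they
print Assumption \ref{a:net}(a) with $W_2$ in place of $W_2^\top$. Either version
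will do, since we use it only to bound $\|P_2^l\|$.

\subsection{First Step Estimation Properties}

Let $r_\pi=\max_k\|\pi_k\|^2$, so that $mr_\pi\ge1$. The centering of ZWLM is
$b_1=\wt\Sigma_2^{-1}\{b^{(1)}-r/(mT)\}$, where
\[
b^{(1)}_i=\frac{2\lambda_i}{mT}\sum_{j,k}W_{1ik}^2E(V_{kjt}),\qquad
b^{(1)}_{N_1+j}=\frac{2\gamma_j}{mT}\sum_{i,k}W_{2kj}^2E(V_{ikt}).
\]
They assume that $\Sigma_1$ is positive definite in the limit: $\eta^\top\Sigma_1\eta$
has a positive limit for arbitrary $\eta$ with
$c\le\|\eta\|\le\|\eta\|_1\le C$. Taking coordinate vectors for $\eta$ gives the
first alternative in
\begin{equation}\label{pos}
\liminf\,\min_a\Sigma_{1,aa}>0\qquad\text{or}\qquad\nu_1=o(mT),
\end{equation}
and either alternative is enough for us. Throughout, $\eta\in\mR^m$ is nonrandom,
$\|\eta\|_1\le C$, and the limiting variance is denoted by
\[
s^2=\lim\eta^\top\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}\eta<\infty .
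\]
The next statement contains Theorem 1 of ZWLM.

\begin{theorem}\label{th:main}
Let Assumptions \ref{a:dist}--\ref{a:conv} and (\ref{pos}) hold, and suppose that
\begin{align}
\frac1{Tc_p^4}\Big[&mr_\pi^2L^{4K+1}+mr_\pi L^{2K+3}+L^{2K}
+c_p^2m^2r_\pi^2L^{4K}\nonumber\\
&+c_p^3\big\{m^4r_\pi^4L^4+m^2r_\pi^2L^{4K+4}\big\}\Big]\to0.\label{rate}
\end{align}
Then
\[
\sqrt{mT}\,c_p\,\eta^\top(\wt\theta-\theta_0-b_1)\to_dN(0,s^2),
\]
and $\|b^{(1)}\|_\infty=O(c_p^{-1}/T)$. If also
$\max(\nu_1,\nu_2)=o(c_p^{-1}mL^{2K})$, then
$\|b_1\|_\infty=O_p(c_p^{-1}L^{2K}/T)$.
\end{theorem}

Only the fourth term of (\ref{rate}) enters the proof. We deduce Theorem
\ref{th:main} from a result in which the networks appear only through
\[
\omega=\max_{k=1,2}\,\sup_{l\ge0}\|P_k^l\|\ge1.
\]
Define $b_0=\wt\Sigma_2^{-1}\{b^{(0)}-r/(mT)\}$, where
\begin{equation}\label{b0}
b^{(0)}_a=-\frac{2\sigma^2}{mT}\sum_{l=0}^{T-2}\Big(1-\frac{l+1}T\Big)\tr(D_aG^l).
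\end{equation}
This is the usual bias of a dynamic panel with fixed effects
\citep{Nickell81,HK02}.

\begin{theorem}\label{th:exact}{\sc (Exact Centering)}
Let Assumptions \ref{a:dist} and \ref{a:miss}--\ref{a:conv} hold, and suppose
that $\omega^4L/(Tc_p^2)\to0$. Then
\[
\sqrt{mT}\,c_p\,\eta^\top(\wt\theta-\theta_0-b_0)\to_dN(0,s^2).
\]
Moreover, $\|\wt\Sigma_2^{-1}v\|_\infty=O_p(\|v\|_\infty)$ for every nonrandom
sequence $v\in\mR^m$.
\end{theorem}

\begin{proposition}\label{prop}
Under Assumptions \ref{a:dist}--\ref{a:conv} and (\ref{pos}), for all large $m$,
\[
\omega^4L\le Cm^2r_\pi^2L^{4K}\qquad\text{and}\qquad m\le L^{4K}.
\]
\end{proposition}

Two comments are in order. First, Proposition \ref{prop} shows that the
hypotheses of Theorem \ref{th:main} cannot hold with $K$ fixed. A network without
hubs that mixes in a bounded number of steps has nodes whose neighborhood
averages hardly vary, and their coefficients cannot be estimated at the stated
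rate. A similar loss of information is known for dense spatial and peer networks
\citep{Lee04,WJ25}. ZWLM take $K$ finite and remark that it may diverge slowly.
We allow any sequence $K$, and then the theorem is not vacuous (Appendix
\ref{app:ex}). Its hypotheses still imply $m=o(T)$, which is why $b^{(0)}$ and
$b^{(1)}$ are interchangeable in it.

Second, Theorem \ref{th:exact} does apply to short panels. For undirected
networks of bounded degree, $\omega$ is bounded and Assumption \ref{a:conv} is
automatic, so $Tc_p^2/\log m\to\infty$ suffices. When $T=o(m)$ the centering
matters, and Appendix \ref{app:ex} shows that $b_0$ cannot be replaced by $b_1$
in Theorem \ref{th:exact}.

Like the statement of ZWLM, Theorem \ref{th:main} concerns the objective function
built with the true $p_i$. It extends to estimated probabilities as follows.

\begin{corollary}\label{cor}
Theorem \ref{th:main} remains true after either or both of the following changes,
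with $b_1$ formed from the Hessian of the modified objective function.
\begin{itemize}
\item[(a)] The $p_i$ are estimated by logistic maximum likelihood, provided that
$|X_{ij}|\le C$, $\lambda_{\min}\{\sum_ip_i(1-p_i)X_iX_i^\top\}\ge cN_1c_p$ (both
assumed by ZWLM), and $p^2c_p=o(m)$.
\item[(b)] The lagged data are centered at
$\bar z_{\rm lag}=(T-1)^{-1}\sum_{t=1}^{T-1}z_t$.
\end{itemize}
\end{corollary}

\section{Concluding Remarks}\label{sec:end}

Treating the corrected objective function as one quadratic form reduces its limit
theory to one moment inequality. Two directions seem worth pursuing. First, an
estimate of (\ref{b0}) would give a feasible bias correction for short panels.
Second, the dependence of the rate condition on $\omega$ may not be sharp for
networks with hubs.

\appendix
\section{Technical Proofs}

\subsection{Moment Bounds}

Since $\|G\|_\infty\le\kappa$, we have $y_t=\sum_{l\ge0}G^l(\xi+\ve_{t-l})$, and
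all coordinates of $y$ have bounded eighth moments. Let $\ve$ stack the $\ve_t$
with $t\le T$. Then
\[
y^\circ:=y-Ey=\Psi\ve,\qquad \Psi=\sum_{l\ge0}\mathcal S_l\otimes G^l,
\]
where the shift $(\mathcal S_l)_{tt'}=1(t'=t-l)$ has norm one. Next,
$x=y^\circ+u$ with $u_k=\delta_ky_k$, where $\delta_k=R_{ijt}/p_i-1$ for
$k=(i,j,t)$. The $\delta_k$ are independent, centered and independent of $\ve$.
For $q\in\{2,4\}$ put
\[
d_q=c_p^{1/q-1}\ge1,\qquad \Phi_q=(\Psi,\ d_qI),
\]
and note that $|\delta_k|_q\le2d_q$.

\begin{lemma}\label{l:form}
For nonrandom $M$ and $q\in\{2,4\}$, we have $E\qf M=E(y^{\circ\top}My^\circ)$ and
\[
\big|\qf M-E\qf M\big|_q\le C\|\Phi_q^\top M\Phi_q\|_F .
\]
\end{lemma}

\begin{proof}
For martingale differences $f_k$, the inequality of \citet{Burk73} states that
$|\sum f_k|_q\le C|(\sum f_k^2)^{1/2}|_q$. By Minkowski's inequality,
$|\sum f_k|_q^2\le C\sum|f_k|_q^2$. Let the $\zeta_k$ be independent and centered
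with $|\zeta_k|_q\le d$, and let the coefficients $a_k,a_{kl}$ be independent of
them. Applying the last bound once, and then twice, gives
\begin{equation}\label{burk}
\Big|\sum_ka_k\zeta_k\Big|_q^2\le Cd^2\sum_k|a_k|_q^2,\qquad
\Big|\sum_{k\ne l}a_{kl}\zeta_k\zeta_l\Big|_q^2\le Cd^4\sum_{k\ne l}|a_{kl}|_q^2 .
\end{equation}
Because $z_k(y_k-z_k)=-u_k^2-y_ku_k$, the squares $\delta_k^2$ cancel in
(\ref{form}):
\[
\qf M=\ve^\top\Psi^\top M\Psi\ve
+\sum_k\delta_ky_k\{(M+M^\top)\Psi\ve\}_k
+\sum_{k\ne l}\delta_k\delta_lM_{kl}y_ky_l-\sum_k\delta_kM_{kk}y_k^2 .
\]
The last three terms have mean zero. Apply (\ref{burk}) to each term, treating
the diagonal of the first as a linear form in $\ve_k^2-\sigma^2$. For the second,
use $|y_k\,v^\top\ve|_q\le|y_k|_8|v^\top\ve|_8\le C\|v\|$. After centering, the
four terms have $L^q$ norms at most $C$ times
\[
\|\Psi^\top M\Psi\|_F,\qquad d_q\|(M+M^\top)\Psi\|_F,\qquad
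d_q^2\|M\|_F,\qquad d_q\|M\|_F .
\]
The claim follows, since the blocks of $\Phi_q^\top M\Phi_q$ are
$\Psi^\top M\Psi$, $d_q\Psi^\top M$, $d_qM\Psi$ and $d_q^2M$.
\end{proof}

\begin{lemma}\label{l:two}
Let $\rho=\omega/(\sqrt Tc_p)$. For $q\in\{2,4\}$, nonrandom symmetric
$U\in\mR^{T\times T}$ and nonrandom $v\in\mR^m$,
\begin{align}
\big|\qf{F_a^\top UF}-E\qf{F_a^\top UF}\big|_q&\le Cd_q^2\,\omega\sqrt m\,\|U\|_F,
\label{score}\\
E\|(\wt\Sigma_2-\Sigma_2)v\|^2&\le C\rho^2\|v\|^2/m.\label{hess}
\end{align}
\end{lemma}

\begin{proof}
For any matrix $D$ with $n$ columns, the series for $\Psi$ gives
$\|(E_0\otimes D)\Phi_q\|\le2d_q\sum_l\|DG^l\|$. Apply this to each row
$D_{k\cdot}$, for which $\|D_{k\cdot}G^l\|\le\kappa^l\|D_{k\cdot}\|_1$. We get
\begin{equation}\label{frob}
\|U(E_0\otimes D)\Phi_q\|_F^2\le Cd_q^2\|U\|_F^2\sum_k\|D_{k\cdot}\|_1^2 .
\end{equation}
Next, $|G|_e\preccurlyeq\kappa_1I\otimes P_1+\kappa_2P_2\otimes I$, and the two
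summands commute. Hence, for $i\le N_1$,
\begin{equation}\label{binom}
|D_iG^l|_e\preccurlyeq\sum_{h=0}^l\binom lh\kappa_1^h\kappa_2^{l-h}\,
P_2^{l-h}\otimes e_ie_i^\top P_1^{h+1}.
\end{equation}
The last factor has norm at most one, so $\|D_iG^l\|\le\kappa^l\omega$. The same
holds for $D_{N_1+j}$ by symmetry. Also $\|F\Psi\|=1$, because $F\Psi$ selects
$\ve_1,\dots,\ve_T$ from $\ve$. Therefore
\begin{equation}\label{op}
\|F_a\Phi_q\|\le Cd_q\omega,\qquad
\|F\Phi_q\|\le1+d_q(1+\|G\|)\le3d_q\max_k\|P_k\|\le3d_q\omega .
\end{equation}

By Lemma \ref{l:form}, the left side of (\ref{score}) is at most
$C\|UF_a\Phi_q\|_F\|F\Phi_q\|$. Thus (\ref{frob}) and (\ref{op}) give
(\ref{score}). For (\ref{hess}), let $\Pi_a$ be the coordinate projection onto
line $a$, so that
$\sum_bv_bF_a^\top JF_b=F_a^\top J\{E_0\otimes\Pi_aG(v)\}$. Row $(i,j)$ of $G(v)$
has $\ell_1$ norm at most $|v_i|+|v_{N_1+j}|$. Lemma \ref{l:form}, (\ref{frob})
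and (\ref{op}) now give
\[
E\|(\wt\Sigma_2-\Sigma_2)v\|^2\le\frac{C\omega^2}{m^2Tc_p^2}
\sum_a\sum_{(i,j)\in\text{line }a}(v_i^2+v_{N_1+j}^2)
\le\frac{C\rho^2}m\|v\|^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:exact}}

The rate condition gives $\rho\le\omega\rho\to0$.

\medskip\noindent{\sc Step 1 (Inverting the Hessian).}
Distinct lines share at most one cell, so for $a\ne b$,
\[
|\Sigma_{2,ab}|=\frac2{mT}\Big|\sum_{t,t'}J_{tt'}
E\{(D_ay^\circ_{t-1})^\top D_by^\circ_{t'-1}\}\Big|\le C/m .
\]
Let $v'=\Sigma_2^{-1}v$. The $a$th equation of $\Sigma_2v'=v$ gives
$\tau_1|v'_a|\le|v_a|+Cm^{-1/2}\|v'\|$, and
$\|v'\|\le\sqrt m\|v\|_\infty/\tau_1$. Hence, by symmetry,
\[
\|\Sigma_2^{-1}\|_1=\|\Sigma_2^{-1}\|_\infty\le C .
\]
Summing (\ref{hess}) over coordinate vectors gives
$E\|\wt\Sigma_2-\Sigma_2\|_F^2\le C\rho^2\to0$. So, with probability tending to
one, $\lambda_{\min}(\wt\Sigma_2)\ge\tau_1/2$ and the quadratic $\wt Q_p$ has the
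unique minimizer $\wt\theta=\theta_0-\wt\Sigma_2^{-1}g/(mT)$. By (\ref{hess})
again,
\begin{equation}\label{inv}
\|\wt\Sigma_2^{-1}v-\Sigma_2^{-1}v\|
=\|\wt\Sigma_2^{-1}(\wt\Sigma_2-\Sigma_2)v'\|=O_p(\rho\|v\|/\sqrt m).
\end{equation}
This is $o_p(\|v\|_\infty)$, which proves the last claim of the theorem.

\medskip\noindent{\sc Step 2 (Linearization).}
By Lemma \ref{l:form},
$E\qf{F_a^\top JF}=\sum_{t,t'}J_{tt'}E\{(D_ay^\circ_{t-1})^\top\ve_{t'}\}$. The
expectation equals $\sigma^2\tr(D_aG^{t-1-t'})$ if $t'<t$, and is zero otherwise.
Thus $Eg=r-mTb^{(0)}$.

Put $S=c_p(g-Eg)/\sqrt{mT}$ and $w=\Sigma_2^{-1}\eta$, so that $\|w\|_1\le C$.
Taking $U=J$ in (\ref{score}) gives $E\|S\|^2\le Cm\omega^2$. By (\ref{inv}) and
the Cauchy--Schwarz inequality,
\[
\sqrt{mT}\,c_p\,\eta^\top(\wt\theta-\theta_0-b_0)
=-\eta^\top\wt\Sigma_2^{-1}S=-w^\top S+O_p(\omega\rho).
\]
Here $\var(w^\top S)=w^\top\Sigma_1w\to s^2$. This settles the case $s=0$, so let
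$s>0$.

\medskip\noindent{\sc Step 3 (A martingale).}
Put $D=G(w)$ and $H=D^\top G$. Since $x_t-Gx_{t-1}=\ve_t+u_t-Gu_{t-1}$, we have
$\sum_aw_a\qf{F_a^\top e_te_t^\top F}=\phi_t+\psi_{t-1}$, where
\[
\phi_t=x_{t-1}^\top D^\top(\ve_t+u_t),\qquad
\psi_t=-y_t^{\circ\top}Hu_t-\sum_{k\ne l}H_{kl}u_{kt}u_{lt}
+\sum_kH_{kk}y_{kt}u_{kt}.
\]
Both are stationary martingale differences for
$\mF_t=\sigma(\ve_{t'},R_{t'}:t'\le t)$, and so is
$\chi_t=2c_pm^{-1/2}(\phi_t+\psi_t)$. By (\ref{score}),
$|\phi_t+\psi_{t-1}|_4\le Cd_4^2\omega\sqrt m$. The same bound holds for each
summand, because $\psi_{t-1}=E(\phi_t+\psi_{t-1}\mid\mF_{t-1})$. Hence
\[
|\chi_t|_4\le C\mu,\qquad\text{where }\mu=\omega c_p^{-1/2}
\text{ satisfies }\mu^4L/T\to0 .
\]
Now $J=\sum_te_te_t^\top-U$ with $U=T^{-1}\one\one^\top$ and $\|U\|_F=1$. By
(\ref{score}) for this $U$, and the bound on the end terms $\psi_0$ and $\psi_T$,
\[
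\Big|w^\top S+T^{-1/2}\sum_{t=1}^T\chi_t\Big|_2\le C\mu/\sqrt T\to0 .
\]
In particular, $E\chi_0^2\to s^2$.

\medskip\noindent{\sc Step 4 (Normality).}
By Theorem 2.3 of \citet{McLeish74}, a martingale difference array $f_t$ satisfies
$\sum_tf_t\to_dN(0,1)$ if $\max_t|f_t|\to0$ in $L^2$ and $\sum_tf_t^2\to_p1$. Take
$f_t=\chi_t/(s\sqrt T)$. The first condition holds because
$E\max_tf_t^4\le C\mu^4/T$.

For the second, let $t\ge2$, and form $\chi'_t$ from $\chi_t$ by replacing all
$\ve_{t'}$ with $t'\le0$ by independent copies. Then $\chi'_t$ has the law of
$\chi_t$ and is independent of $\chi_0$. Each coordinate of $y_{t-1}$ and $y_t$
changes by at most $C\kappa^t$ in $L^8$. Each monomial of $\phi_t+\psi_t$ is a
product of two coordinates of $y$, $y^\circ$ or $\ve$ and at most two distinct
$\delta$'s. The coefficients have total absolute value at most
$C\sum_{k,l}(|D_{kl}|+|H_{kl}|)\le Cm$. Therefore
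$|\chi_t-\chi'_t|_4\le Cc_p\sqrt m\,d_4^2\kappa^t\le C\mu\sqrt m\,\kappa^t$, and
\[
|\cov(\chi_0^2,\chi_t^2)|=|\cov\{\chi_0^2,\chi_t^2-(\chi'_t)^2\}|
\le C\mu^4\min(1,\sqrt m\,\kappa^t).
\]
The covariances at lags $0$ and $1$ are at most $C\mu^4$. Summing over lags gives
$\var(T^{-1}\sum_t\chi_t^2)\le C\mu^4L/T\to0$, as required.\qed

\subsection{Proofs of Proposition \ref{prop} and Theorem \ref{th:main}}

\begin{proof}[Proof of Proposition \ref{prop}]
Put $A=L^{7/6}$, so that $\|P_k\|_1\le A$ for large $m$. For $l<K$ we have
$\|P_k^l\|^2\le\|P_k^l\|_1\|P_k^l\|_\infty\le A^K$. For $l\ge K$ we have
$\|P_k^l\|^2\le Cmr_\pi$. Hence $\omega^2\le Cmr_\pi A^K$, which gives the first
claim.

For the second, let $l_0=\lceil\log L/\log(1/\kappa)\rceil$ and
$h_i=\max_{1\le l\le l_0}\max_j(P_1^l)_{ij}$. By (\ref{binom}), each row of
$D_iG^l$ has squared length at most $\kappa^{2l}h_i$ when $l<l_0$, and at most
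$\kappa^{2l}$ always. So
$\|F_i\Psi\|_F^2+\|F_i\|_F^2\le CmT(h_i+L^{-2})$. Also
$\|F\Phi_2\|^2\le CL/c_p$ by (\ref{op}) and Assumption \ref{a:net}(b). Lemma
\ref{l:form} then yields
\[
\Sigma_{1,ii}\le CL(h_i+L^{-2}),\qquad
\tau_1\le\Sigma_{2,ii}\le C(h_i+L^{-2})+2\nu_1/(mT).
\]
Under either alternative in (\ref{pos}), $\min_ih_i\ge c/L\ge1/A$ for large $m$.

Thus, from every node, the chain $P_1$ reaches some specified node with
probability at least $1/A$ in a specified number of steps between $1$ and $l_0$.
Concatenating at most $K$ such moves, we find for every $i$ a node $j$ and a time
$l\in[K,K+l_0)$ with $(P_1^l)_{ij}\ge A^{-K}$. By Assumption \ref{a:net}(a), this
$j$ belongs to $\mathcal J=\{j:C\pi_{1j}\ge A^{-K}\}$, which has at most $CA^K$
elements. Since $\|P_1^l\|_1\le A^l$,
\[
N_1A^{-K}\le\sum_{j\in\mathcal J}\ \sum_{K\le l<K+l_0}\ \sum_i(P_1^l)_{ij}
\le CA^K\,l_0A^{K+l_0}.
\]
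As $l_0A^{l_0}=m^{o(1)}$, we get $L^{7K/2}=A^{3K}\ge m^{1-o(1)}$. Hence
$L^{4K}\ge m$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The fourth term of (\ref{rate}) says that $m^2r_\pi^2L^{4K}=o(Tc_p^2)$. By
Proposition \ref{prop}, Theorem \ref{th:exact} applies and $m=o(T)$. Since
$|\tr(D_aG^l)|\le m\kappa^l$ and
$|EV_{ijt}|=(p_i^{-1}-1)EY_{ijt}^2\le C/c_p$, both $\|b^{(0)}\|_\infty$ and
$\|b^{(1)}\|_\infty$ are $O(c_p^{-1}/T)$. The last claim of Theorem
\ref{th:exact} now gives
\[
\sqrt{mT}\,c_p\,\eta^\top(b_1-b_0)=O_p\big(\sqrt{m/T}\big)=o_p(1),\qquad
\|b_1\|_\infty=O_p\Big(\frac1{c_pT}+\frac{\nu_1+\nu_2}{mT}\Big).
\]
All assertions follow.
\end{proof}

The proof of the main theorem is now complete. The next two subsections concern
the supplementary statements of Section \ref{sec:theory}.

\subsection{Proof of Corollary \ref{cor}}

Let $\wh g$ and $\wh\Sigma_2$ correspond to the modified objective function. We
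first show that, with probability tending to one,
\begin{equation}\label{pert}
\frac{|\wh g_a-g_a|}{mT}+\sum_b|\wh\Sigma_{2,ab}-\wt\Sigma_{2,ab}|
\le\epsilon\Upsilon_a\quad\text{for all }a,
\end{equation}
where $\epsilon\sqrt{mT}c_p=o_p(1)$, $|\Upsilon_a|_1\le C$ and
$|\Upsilon_a|_2\le C/c_p$.

For (a), let $\epsilon=\max_i|p_i/\wh p_i-1|$. The logistic information matrix
$\mathcal I$ has $\lambda_{\min}(\mathcal I)\ge cm^2Tc_p$, and the logistic score
$\dot\ell$ has $E\|\mathcal I^{-1/2}\dot\ell\|^2=p$. Fix $C_0>0$. On the ellipsoid
$\|\mathcal I^{1/2}(\alpha'-\alpha)\|\le C_0\sqrt p$ we have
$\max_i|X_i^\top(\alpha'-\alpha)|\le CC_0p/(m\sqrt{Tc_p})\to0$, so the information
there is at least $\mathcal I/2$. On the boundary, the log-likelihood is therefore
below its value at $\alpha$ unless
$\|\mathcal I^{-1/2}\dot\ell\|\ge C_0\sqrt p/4$. By concavity, the estimator lies
in the ellipsoid with probability at least $1-16/C_0^2$. Hence
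$\epsilon=O_p\{p/(m\sqrt{Tc_p})\}$, which is small enough.

Each form in (\ref{deriv}) equals
$\sum_{k\ne l}M_{kl}z_kz_l+\sum_kM_{kk}z_ky_k$. For $\epsilon\le1$, estimating
$p_i$ changes each product by at most $3\epsilon$ times its absolute value. Each
product has $L^1$ norm at most $C$ and $L^2$ norm at most $C/c_p$. For fixed $a$,
the entries of $F_a^\top JF$ and of all the $F_a^\top JF_b$ have total absolute
value at most $CmT$. This proves (\ref{pert}) for (a).

Change (b) adds $T^{-1}\|G(\theta)(z_0-\bar z_{\rm lag})\|^2$ to the objective
function. Since $|z_kz_l|_1\le C/c_p$ and $|z_kz_l|_2\le Cc_p^{-3/2}$ for all
$k,l$, (\ref{pert}) holds with $\epsilon=1/(T^2c_p)$. If both changes are made,
the two bounds add, up to a constant.

By the second term of (\ref{rate}), $\omega^2=o(Tc_p^4)$. As
$\|\Upsilon\|=O_p(\sqrt m/c_p)$, we get
$\|\wh\Sigma_2-\wt\Sigma_2\|\le\epsilon\|\Upsilon\|=o_p(1)$. Also
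$\|(\wh\Sigma_2-\wt\Sigma_2)w\|\le\epsilon\sum_a|w_a|\Upsilon_a=O_p(\epsilon)$.
So, as in (\ref{inv}), $\|\wh\Sigma_2^{-1}\eta-w\|=O_p(\rho/\sqrt m)$. The
statistic equals $-\eta^\top\wh\Sigma_2^{-1}\wh S$, where
$\wh S=c_p(\wh g-r+mTb^{(1)})/\sqrt{mT}$. By (\ref{pert}) and $m=o(T)$, we have
$|\wh S_a-S_a|\le o_p(1)(\Upsilon_a+1)$ uniformly in $a$. Hence
\[
\eta^\top\wh\Sigma_2^{-1}\wh S
=w^\top S+o_p(1)+O_p\{\rho(\omega+c_p^{-1})\}=w^\top S+o_p(1).
\]
Finally, $\|(\wh\Sigma_2-\wt\Sigma_2)v'\|\le\epsilon\|\Upsilon\|\|v'\|_\infty$, so
Step 1 also gives $\|\wh\Sigma_2^{-1}v\|_\infty=O_p(\|v\|_\infty)$. The bound on
$b_1$ follows.\qed

\subsection{Examples}\label{app:ex}

For undirected networks of bounded degree, $P_k$ is similar to a symmetric
contraction through the square root of the degree matrix, so $\omega\le C$. For
directed cycles, $\omega=1$. In both cases Assumption \ref{a:conv} holds. Indeed,
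$(y_0^\circ,\ve_1,\dots,\ve_T)$ has covariance at least $\sigma^2I$, and it is the
image of $y^\circ$ under an invertible map of norm at most $1+\omega$. So
$\lambda_{\min}\{\cov(y)\}\ge c$, and Lemma \ref{l:form} gives
$v^\top\Sigma_2v\ge c\|G(v)\|_F^2/m\ge c\|v\|^2$.

Undirected odd cycles also satisfy Assumption \ref{a:net} once $K=K(m)$ is large
enough. With $\nu_1=\nu_2=0$ and $T$ growing fast enough, they satisfy (\ref{pos})
and (\ref{rate}). Thus Theorem \ref{th:main} is not vacuous.

Now take directed cycles with $N_1=N_2$, $\lambda_i=p_i=c_p=1/2$, $\gamma_j=0$ and
$\nu_1=\nu_2=0$. Let $L=o(T)$ and $T=o(m)$. Since $\tr(D_1G^l)=0$ for $l<N_1-1$, we
have $e_1^\top b^{(0)}=o(1/T)$, whereas $e_1^\top b^{(1)}\le-\sigma^2/(2T)$. Let
$\eta=\Sigma_2e_1$. Then $\|\eta\|_1\le C$, and the variance $\Sigma_{1,11}$ is
bounded, so it converges along a subsequence. By (\ref{inv}),
\[
\eta^\top(b_0-b_1)=e_1^\top(b^{(0)}-b^{(1)})+o_p(1/T)\ge\sigma^2/(2T)+o_p(1/T).
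\]
Along that subsequence the statistic centered at $b_0$ is asymptotically normal,
while the one centered at $b_1$ diverges at the rate $\sqrt{m/T}$.

\end{document}
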